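\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\R{\mathbb R}
\newcommand\one{\mathbf 1}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\cond[2]{\smallskip\noindent\textbf{#1}\quad\textit{#2}.}

\begin{document}

\begin{center}
\textbf{A FRACTION-LIKE RATING METHOD THAT JOINS\\
MAXIMAL LOTTERIES AND THE NASH PRODUCT RULE}

\medskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the division of a unit between several options when each voter ranks, possibly with ties, a non-empty list of the options that he accepts. Votes have real weights, and a method may return several tied divisions. We determine all methods that satisfy consistency under the union of electorates, clone consistency, and a party principle (proportionality between separate parties and the Condorcet principle within each), together with five background conditions that include continuity, convexity and responsiveness. They form a one-parameter family, whose outcomes are the optimal strategies of an explicit symmetric zero-sum game. Each member reduces to maximal lotteries for complete votes, to the Nash product rule for approval votes, and to proportional representation for single-choice votes. A Condorcet principle for truncated votes singles out exactly one member. Its outcomes cannot be improved upon, in the sense of stochastic dominance, by any group of voters who use their own proportional part of the unit.

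\bigskip\noindent\textbf{AMS subject classifications:} \textit{91B12, 91B14, 91B32, 91A05.}
\end{abstract}

\bigskip
A vote often serves to divide something, such as seats, money, time or probability. If each voter names only one option, the natural division is the proportional one. If each voter ranks all of the options, it is equally natural that an option which beats every other one should prevail. Real ballots usually lie in between: a voter ranks a few options and leaves out the rest.

Camps, Mora and Saumell \cite{cms,cms2} treated these situations as parts of a single problem. Their fraction-like rates depend continuously on the votes, reduce to the fractions of the vote when every voter plumps for one option, and respect a majority principle. In \cite{cms}, however, both that principle and clone consistency concern only the order of the rates. This leaves open what the amounts themselves should be, and whether any natural conditions determine them.

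An answer is known at each of two extremes. For complete rankings it is given by the \textbf{maximal lotteries} of Kreweras and Fishburn \cite{kr,fi}, that is, the optimal strategies of the game whose payoffs are the majority margins. Brandl, Brandt and Seedig \cite{bbs} characterized them by consistency with respect to electorates and to clones; see also \cite{bb}. For approval votes it is given by the \textbf{Nash product rule} \cite{bms}, which maximizes the product of the amounts that the voters see assigned to their approved options. This rule was axiomatized by Guerdjikova and Nehring \cite{gn}, and it is stable against secession by groups of voters \cite{fgm,abm}. The first answer is majoritarian and the second one is proportional.

In this paper we show that the two answers have a common extension to arbitrary rankings with ties and truncation, and that this extension is forced by conditions of the kind used in \cite{bbs}. Apart from consistency and the background conditions, we only prescribe what happens when the voters split into parties with disjoint lists. This determines the outcome for all ways in which lists can overlap, up to one positive constant. The Condorcet principle then fixes the constant.

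Ballots that combine approval with preference have been used for choosing a single winner \cite{bs}. Other proportional divisions from rankings have been derived from positional scores \cite{air}, and stable lotteries \cite{cjmw,crtw} generalize maximal lotteries in another direction. To our knowledge, neither the present method nor its characterization has appeared before. The proof does not use the theorems of \cite{bbs} or \cite{gn}. It does borrow two ideas: studying the convex set of the profiles that have a given outcome, as in Young \cite{yo}, and passing to equal shares by means of clones, as in \cite{bbs}.

Section~1 states the problem and Section~2 motivates its solution. Section~3 defines the method and states the theorems, and Section~4 gives examples. The proofs occupy Sections~5--11.

\section{Statement of the problem and general remarks}

\paragraph{1.1}
Let $A$ be a finite set of $N$ options. A \textbf{vote} is a sequence $v=(B_1\succ\dots\succ B_k)$, with $k\ge1$, of disjoint non-empty subsets of $A$. The members of each $B_j$ are tied. The union $L_v$ of these sets is the \textbf{list} of the vote, which we regard as the set of options that the voter accepts. A vote is \textbf{complete} if $L_v=A$. It is an \textbf{approval vote} if $k=1$, and a \textbf{plumping vote} if $L_v$ has one element.

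A \textbf{profile} $w$ assigns real weights $w_v\ge0$, not all zero, to the possible votes. We put $|w|=\sum_v w_v$, and we say that $v$ is \textbf{cast} if $w_v>0$. Let $m^v_{xy}=1$ if $v$ lists both $x$ and $y$ and puts $x$ above $y$, let $m^v_{xy}=-1$ in the reverse case, and let $m^v_{xy}=0$ otherwise. The \textbf{margins} of $w$ form the antisymmetric matrix
\[
M=M(w)=\sum_v w_v\,m^v .
\]
Thus $M_{xy}$ counts only the voters who list both options, as in rule (c$'$) of \cite[\S3.3]{cms}.

A \textbf{division} is a vector $p$ of non-negative shares $p_x$ that add up to~$1$. The set of divisions is denoted by $\Delta$, and we write $p(X)=\sum_{x\in X}p_x$. A \textbf{method} $\Phi$ assigns a non-empty set $\Phi(w)\subseteq\Delta$ of \textbf{outcomes} to every profile on every finite non-empty set of options.

\paragraph{1.2}
We begin with five background conditions.

\cond{A}{Scale invariance} $\Phi(\lambda w)=\Phi(w)$ for every $\lambda>0$.

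\cond{B}{Permutation equivariance} Renaming the options by a bijection renames the outcomes in the same way.

\cond{C}{Continuity and convexity} For fixed $A$, the relation $p\in\Phi(w)$ is preserved under limits of $p$ and of the profile $w$. Each set $\Phi(w)$ is convex.

\cond{D}{Unlisted options} If an option is listed in no vote cast, the outcomes are those obtained without it, completed by a zero share.

\cond{E}{Responsiveness} Let $N\ge2$. If the division into equal shares is an outcome, it ceases to be so when a plumping vote for one option is added with any positive weight.

\medskip\noindent
The three main conditions are the following.

\cond{F}{Consistency} $\Phi(w)\cap\Phi(w')\subseteq\Phi(w+w')$.

\cond{G}{Clone consistency} A non-empty set $C$ is a \emph{cluster} for a vote $v$ if either $C\cap L_v=\emptyset$, or $C\subseteq L_v$ and each listed option outside $C$ is above all of $C$, below all of $C$, or tied with all of $C$. Suppose that $C$ is a cluster for every vote cast, and let $\tilde w$ be the profile obtained by contracting $C$ to one option. For $p\in\Delta$, let $\tilde p$ give that option the share $p(C)$ and leave the other shares unchanged. Then $\Phi(\tilde w)=\{\tilde p\mid p\in\Phi(w)\}$.

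\cond{H}{Party principle} Suppose that $A$ is partitioned into \emph{parties}, and that the list of every vote cast is exactly one party. Then every outcome gives each party its fraction of the total weight. Moreover, if a member $x$ of a party satisfies $M_{xy}>0$ for every other member $y$, then $x$ receives the whole share of that party.

\medskip
Conditions F and G go back to \cite{yo} and \cite{ti} respectively, and we use them in the form given in \cite{bbs}. When all parties have one member, H is the condition on plumping votes of \cite{cms}. When there is only one party, it is the Condorcet principle for complete votes.

Finally, say that $y$ \textbf{beats} $x$ if more weight prefers $y$ to $x$ than vice versa, where a listed option now counts as preferred to an unlisted one.

\cond{I}{Condorcet principle for truncated votes} Giving everything to $x$ is an outcome if and only if $x$ is listed in every vote cast and no option beats it.

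\paragraph{1.3}
This setting departs from that of \cite{cms} in two ways, both of which are required by H. First, on two options the vote that plumps for $a$ must be distinguished from the vote $a\succ b$, because the former leads to proportionality and the latter to majority rule. Second, several outcomes must be allowed. Indeed, when complete votes produce an exact tie between two options, C and H make every division an outcome. We will see that the outcome is unique, and depends continuously on the votes, as soon as the lists are varied enough.

The shares are meant as amounts. We do not require their order to provide a majority ranking of all the options.

\section{Heuristic outline}

\paragraph{2.1}
Imagine that a division $p$ has been proposed and that each voter spends one unit on the options. In the Nash product rule he spends it on his list in proportion to $p$, so that a listed option $x$ receives $p_x/p(L_v)$. An outcome must reproduce itself when these contributions are averaged.

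A ranking allows the voter to correct his contributions. Whenever he lists $x$ above $y$, let him transfer an amount $\kappa\,p_xp_y$ from $y$ to $x$. For complete votes, a division that reproduces itself is one for which these transfers cancel out, which is the case for maximal lotteries.

\paragraph{2.2}
It is not clear beforehand how strong the transfers should be. The factor $\kappa$ could be any function of the share $t=p(L_v)$ of the voter's list. For instance, a voter who draws two listed options according to $p$ and supports the better one is using $\kappa(t)=1/t^2$.

The proof has three steps. First, plumping votes serve as a unit in which the effect of any other vote can be measured. This shows that, for rational positive shares, every admissible method has the above form for some function $\kappa(t)$. Second, complete votes can produce any antisymmetric matrix of margins. If $\kappa$ is not constant, this freedom lets us build a profile with two outcomes whose midpoint is not an outcome. Third, a similar construction extends the conclusion to all shares.

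\section{Summary of the method and of the results}

\paragraph{3.1}
Fix $\kappa>0$. The \textbf{support} that a vote $v$ gives to $x$ at the division $p$ is
\begin{equation}\label{eq:f}
f^v_x(p)=
\begin{cases}
\displaystyle\frac1{p(L_v)}+\kappa\sum_y m^v_{xy}\,p_y, & \text{if } x\in L_v,\\[2pt]
0, & \text{otherwise,}
\end{cases}
\end{equation}
where $1/0=+\infty$. The \textbf{excess support} of $x$ is
\[
S_x(p,w)=\sum_{v\text{ cast}} w_v\,\bigl(f^v_x(p)-1\bigr).
\]
The method $\Psi_\kappa$ returns the divisions at which no option has a positive excess:
\begin{equation}\label{eq:psi}
\Psi_\kappa(w)=\{\,p\in\Delta\mid S_x(p,w)\le0\text{ for all }x\,\}.
\end{equation}

\begin{theorem}\label{th:main}
A method satisfies conditions \textup{A--H} if and only if it is $\Psi_\kappa$ for some $\kappa>0$. Exactly one method satisfies \textup{A--I}, namely $\Psi_1$.
\end{theorem}

\begin{theorem}\label{th:game}
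The following statements hold for every $\kappa>0$.

\textup{(a)} A division $p$ is an outcome of $\Psi_\kappa$ if and only if $p(L_v)>0$ for every vote cast and
\begin{equation}\label{eq:game}
\sum_{v\text{ cast}} w_v\log\frac{q(L_v)}{p(L_v)}+\kappa\sum_{x,y}q_xM_{xy}\,p_y\ \le\ 0
\qquad\text{for all }q\in\Delta .
\end{equation}

\textup{(b)} For complete votes the outcomes are the maximal lotteries. For approval votes they are the maximizers of $\prod_v p(L_v)^{w_v}$.

\textup{(c)} The share $p(L_v)$ of a list that has been cast is the same in all outcomes. The profiles for which the indicator vectors of $A$ and of the lists cast span $\R^A$ form an open dense set. On this set the outcome is unique and depends continuously on the profile.
\end{theorem}

The left-hand side of \eqref{eq:game} is antisymmetric in $q$ and $p$, concave in $q$ and convex in $p$. So the outcomes are the optimal strategies of a symmetric zero-sum game, whose payoff is the sum of a Nash term and a majority term.

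\paragraph{3.2}
Let $h\ge0$ be a vector with $h(A)\le1$. We say that $h$ is \textbf{at least as good} as $p$ for a vote $(B_1\succ\dots\succ B_k)$ if $h(T)\ge p(T)$ for each initial segment $T=B_1\cup\dots\cup B_j$. It is \textbf{better} if, in addition, one of these inequalities is strict. Part~(a) below is a core property with respect to stochastic dominance, in the spirit of \cite{fgm,air}.

\begin{theorem}\label{th:core}
Let $0<\kappa\le1$ and $p\in\Psi_\kappa(w)$.

\textup{(a)} Let $w'\le w$ be a profile with $|w'|=\alpha|w|$. No $h\ge0$ with $h(A)=\alpha$ is at least as good as $p$ for all votes cast in $w'$ and better for one of them.

\textup{(b)} If a fraction $\alpha$ of the weight lists only members of a set $X$, then $p(X)\ge\alpha$.

\textup{(c)} If $q$ is an outcome after a vote $v$ has been added with positive weight, then $p$ is not better than $q$ for $v$.

\noindent For every $\kappa>1$, statements \textup{(a)} and \textup{(b)} fail for some profile.
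\end{theorem}

Taking $\alpha=1$ in (a) shows that the outcomes are efficient. Part~(c) says that abstaining never gives a voter a better division.

\section{Examples}

In all of these examples $\kappa=1$.

\paragraph{4.1}
Suppose that 20 voters plump for $a$, 20 plump for $b$, 45 vote $a\succ b$ and 15 vote $b\succ a$. The share $t$ of $a$ solves
\[
\frac{20}{t}-\frac{20}{1-t}+30=0,
\]
so that $t=2/3$. If the first 40 voters had listed their second choice too, $a$ would have received everything.

\paragraph{4.2}
Suppose that 55 voters vote $a\succ c$ and 45 vote $b\succ c$. The first-choice fractions are $(0.55,\,0.45,\,0)$. Completing the votes with the missing option in last place and taking the maximal lottery gives everything to $a$. Reading them as approval votes and applying the Nash product rule gives everything to $c$. The present method gives $(2/11,\,0,\,9/11)$, where $S_a=S_c=0$ and $S_b=-90/11$. This outcome is unique by Theorem~\ref{th:game}(c).

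\paragraph{4.3}
In the election of 1652 analysed in \cite[\S4.1]{cms}, candidate \textsf b is listed by all six voters and beats every other candidate. So he receives the whole unit (Proposition~\ref{pr:cond}), whereas his fraction-like rate in \cite{cms} is $0.3049$.

\section{Some notation and elementary facts}

We write $\delta_x$ for the unit vector of $x$, $\one_X$ for the indicator vector of $X$, and $\one=\one_A$. The division into equal shares is $u=\one/N$, and $\Delta^\circ$ is the set of divisions whose shares are all positive. Profiles lie in the vector space $V$ of real combinations of votes, to which $|\cdot|$ and $M(\cdot)$ extend linearly. For $z\in\R^A$, we denote by $[z]\in V$ the combination that gives weight $z_x$ to the plumping vote for $x$.

Assume that $p$ and $q$ give a positive share to every list cast. Since $m^v$ is antisymmetric, formula \eqref{eq:f} gives
\begin{gather}
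\ip{f^v(p)}p=1\quad\text{for $v$ cast},\qquad \ip{S(p,w)}p=0,\label{eq:zero}\\
\ip{S(p,w)}q+\ip{S(q,w)}p=\sum_{v\text{ cast}} w_v\,\frac{(p(L_v)-q(L_v))^2}{p(L_v)\,q(L_v)}\ \ge\ 0.\label{eq:mono}
\end{gather}
Every $p\in\Psi_\kappa(w)$ satisfies this assumption, because otherwise some excess would be infinite. By \eqref{eq:zero}, the excess at such a $p$ vanishes for every option with a positive share. In particular, for $p\in\Delta^\circ$ we have $p\in\Psi_\kappa(w)$ if and only if $S(p,w)=0$.

Plumping votes can compensate for any excess. Let $p\in\Delta^\circ$, $\ip sp=0$ and $\lambda\ge\max_x s_x$. Then
\begin{equation}\label{eq:comp}
z_x=p_x(\lambda-s_x)\qquad\text{gives}\qquad z\ge0,\quad z(A)=\lambda,\quad S(p,[z])=-s .
\end{equation}

Let $E^{xy}$ be the matrix with entry $1$ at $xy$, entry $-1$ at $yx$, and zeros elsewhere.

\begin{lemma}[McGarvey \cite{mg}]\label{le:mg}
Let $L\subseteq A$ be non-empty. Every antisymmetric matrix supported on $L\times L$ equals $M(w)$ for some profile whose votes all have list $L$.
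\end{lemma}

\begin{proof}
Let $a_1,\dots,a_k$ be the members of $L\setminus\{x,y\}$. The votes $x\succ y\succ a_1\succ\dots\succ a_k$ and $a_k\succ\dots\succ a_1\succ x\succ y$ together have margins $2E^{xy}$. The given matrix is a non-negative combination of such matrices. Adding the approval vote for $L$ ensures that $w\ne0$.
\end{proof}

\begin{lemma}\label{le:skew}
Let $p\ne q$ be divisions, and let $\alpha,\beta\in\R^A$ satisfy
\[
\ip\alpha p=\ip\beta q=\ip\alpha q+\ip\beta p=0 .
\]
Then there is an antisymmetric matrix $Q$ with $Qp=\alpha$ and $Qq=\beta$.
\end{lemma}

\begin{proof}
Extend $p,q$ to a basis. For each basis vector $h$ put $\omega(h,p)=\ip h\alpha$ and $\omega(h,q)=\ip h\beta$, and put $\omega=0$ on pairs of the remaining basis vectors. The hypotheses say that these values extend to an antisymmetric bilinear form. Define $Q$ by $\omega(h,h')=\ip h{Qh'}$.
\end{proof}

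\section{Existence, uniqueness and continuity}

\begin{proposition}\label{pr:exist}
The set $\Psi_\kappa(w)$ is non-empty, and the relation $p\in\Psi_\kappa(w)$ is preserved under limits.
\end{proposition}

\begin{proof}
With the convention $0/0=0$, the quotient $w_v/p(L_v)$ is lower semicontinuous in $(p,w)$. Hence so is $S_x$. This proves the second claim, and it shows that the sets $F_x=\{p\mid S_x(p,w)\le0\}$ are closed.

For any $p\in\Delta$, the excess $S_x$ is finite whenever $p_x>0$, and
\[
\sum_{x:\,p_x>0}p_x\,S_x(p,w)=\sum_{v:\,p(L_v)>0}w_v-|w|\ \le\ 0 .
\]
So $p\in F_x$ for some $x$ with $p_x>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, closed subsets $F_x$ of $\Delta$ with this property have a common point.
\end{proof}

The next statement is an instance of Minty's argument for monotone operators \cite{mi}.

\begin{proposition}\label{pr:minty}
A division $p$ belongs to $\Psi_\kappa(w)$ if and only if $\ip{S(r,w)}p\ge0$ for all $r\in\Delta^\circ$. In particular, $\Psi_\kappa(w)$ is convex.
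\end{proposition}

\begin{proof}
If $p$ is an outcome, then $\ip{S(p,w)}r\le0$, and \eqref{eq:mono} gives the inequality.

Conversely, take $h\in\Delta^\circ$ and $r=(1-\theta)p+\theta h$ with $0<\theta<1$. The hypothesis and \eqref{eq:zero} give
\[
0\ \ge\ \ip{S(r,w)}h=\sum_v w_v\frac{h(L_v)}{r(L_v)}-|w|+\kappa\ip h{Mr}.
\]
Letting $\theta\to0$, we see that $p(L_v)>0$ for every vote cast and that $\ip{S(p,w)}h\le0$. Since $h$ is arbitrary, $S(p,w)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:game}]
Part~(a). The left-hand side of \eqref{eq:game} is concave in $q$ and vanishes at $q=p$. Its derivative at $p$ in the direction $q-p$ is $\ip{S(p,w)}q$. So it is nowhere positive if and only if $S(p,w)\le0$.

Part~(b). For complete votes the first term of \eqref{eq:game} vanishes, and for approval votes the second one does. What remains is the definition of the corresponding rule.

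Part~(c). If $p$ and $q$ are outcomes, both terms on the left of \eqref{eq:mono} are non-positive. So both vanish, and $p(L_v)=q(L_v)$ for every vote cast. Under the spanning hypothesis this implies $p=q$. That hypothesis survives small changes of $w$, and it holds whenever all plumping votes are cast. Continuity follows from uniqueness, Proposition~\ref{pr:exist} and the compactness of $\Delta$.
\end{proof}

\section{Consistency, clones and parties}

\begin{proposition}\label{pr:suff}
For every $\kappa>0$, the method $\Psi_\kappa$ satisfies \textup{A--H}.
\end{proposition}

\begin{proof}
Condition B is clear, and C was proved in Section~6. Conditions A and F hold because $S$ is linear in $w$.

Condition D. An unlisted option has excess $-|w|<0$. So its share is zero in every outcome, and it does not enter the other inequalities.

Condition E. If $S(u,w)=0$, then $S_x(u,w+\lambda[\delta_x])=\lambda(N-1)>0$.

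Condition G. Let $\tilde c$ be the option that replaces $C$. We have
\begin{align*}
S_x(p,w)&=S_x(\tilde p,\tilde w) &&\text{for }x\notin C,\\
S_x(p,w)&=S_{\tilde c}(\tilde p,\tilde w)+\kappa\sum_{y\in C}M_{xy}\,p_y &&\text{for }x\in C.
\end{align*}
Let $p$ be an outcome. If $p(C)=0$, the last sum vanishes. If $p(C)>0$, its average over $x\in C$ with weights $p_x$ vanishes by antisymmetry. In both cases $S_{\tilde c}(\tilde p,\tilde w)\le0$, so $\tilde p$ is an outcome. Conversely, given an outcome for $\tilde w$, divide the share of $\tilde c$ according to a maximal lottery of the matrix $(M_{xy})_{x,y\in C}$, which exists by the minimax theorem. The last sum is then non-positive for every $x\in C$, so we obtain an outcome for $w$.

Condition H. Let $p$ be an outcome and let $P$ be a party whose votes have total weight $w_P>0$. Then $p(P)>0$, and for $x\in P$
\[
S_x(p,w)=\frac{w_P}{p(P)}-|w|+\kappa\sum_{y\in P}M_{xy}\,p_y .
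\]
Averaging with weights $p_x$ gives $p(P)=w_P/|w|$. These shares add up to $1$, so the other parties get nothing. It follows that $\sum_{y\in P}M_{xy}p_y\le0$ for all $x\in P$. If $M_{xy}>0$ for every other member $y$, this forces $p_y=0$ for all of them.
\end{proof}

\noindent\textit{Remark.}
The same formulas show that a cluster with a positive share always divides it according to a maximal lottery of the votes restricted to it. This is the composition consistency of \cite{bbs}, which was not among our requirements.

\section{Plumping votes as a unit of measure}

In Sections~8--10, $\Phi$ is an arbitrary method that satisfies A--H. For $p\in\Delta$ we put
\[
K(p)=\{w\mid p\in\Phi(w)\}\cup\{0\}.
\]
By A and F this is a convex cone. By H we have $\Phi([p])=\{p\}$.

\begin{lemma}\label{le:cover}
Let $N\ge2$ and $p\in\Delta^\circ$. For every profile $w$ there is a vector $z\ge0$, with at least one zero coordinate, such that $w+[z]\in K(p)$.
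\end{lemma}

\begin{proof}
For $h\in\Delta$ put $\mu(h)=N\min_x h_x$ and
\[
\Gamma(h)=\Phi\bigl(\mu(h)\,w+[h-\mu(h)u]\bigr).
\]
The argument of $\Phi$ is a profile that depends continuously on $h$. So $\Gamma$ has a closed graph and non-empty convex values. If $h\notin\Delta^\circ$, then $\Gamma(h)=\{h\}$.

Let $\Pi$ be the nearest-point projection onto $\Delta$. Kakutani's fixed-point theorem applies to the correspondence
\[
(h,q)\mapsto\{\Pi(h+p-q)\}\times\Gamma(h)
\]
on $\Delta\times\Delta$. It provides $h$ and $q\in\Gamma(h)$ such that $\ip{p-q}{h'-h}\le0$ for all $h'\in\Delta$. If $h\notin\Delta^\circ$, then $q=h$, and taking $h'=p$ gives $h=p$, a contradiction. So $h\in\Delta^\circ$, and the inequality forces $q=p$. Since $\mu(h)>0$, we can take $z=h/\mu(h)-u$.
\end{proof}

\begin{lemma}\label{le:sigma}
Let $N\ge2$. There is a linear map $\sigma:V\to\R^A$ that commutes with the permutations of $A$, satisfies $\sigma([z])=Nz-z(A)\one$, and has the following property for every profile $w$:
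\[
u\in\Phi(w)\iff\sigma(w)=0 .
\]
\end{lemma}

\begin{proof}
Let $W=K(u)-K(u)$. This is a linear subspace that is invariant under permutations and contains $[u]$.

We claim that $[z]\in W$ only if $z$ is a multiple of $u$. Suppose that $[z]\in W$ with $z_x\ne z_y$. Subtracting the image of $[z]$ under the transposition of $x$ and $y$, we get $[\delta_x-\delta_y]\in W$. The permutations of this element, together with $[u]$, span all plumping votes. So $w'=w''+[\delta_x]$ for some $w',w''\in K(u)$. After adding $[u]$ to both we may assume that $w''\ne0$, and this contradicts E.

By Lemma~\ref{le:cover}, $V$ is the sum of $W$ and the space of all $[z]$. By the claim, there is a unique linear map $\sigma$ that vanishes on $W$ and has the stated values on the $[z]$. Its uniqueness implies that it commutes with permutations.

Clearly $u\in\Phi(w)$ implies $\sigma(w)=0$. Conversely, suppose that $\sigma(w)=0$, and take $z$ as in Lemma~\ref{le:cover} with $p=u$. Then $\sigma([z])=0$, so $z$ is a multiple of $u$. Since $z$ has a zero coordinate, $z=0$. Hence $w\in K(u)$.
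\end{proof}

\begin{lemma}\label{le:form}
There are real numbers $\kappa_N(\ell)$ such that, for every vote $v$ whose list $L$ has $\ell$ elements,
\[
\sigma(v)=\frac N\ell\,\one_L-\one+\kappa_N(\ell)\,m^v u .
\]
\end{lemma}

\begin{proof}
For $\ell=1$ this is already known, since $m^v=0$. Let $\ell\ge2$, and let $V_L$ be the span of the votes with list $L$.

Consider a profile $w\in V_L$ with $|w|=\ell$ and $M(w)=0$. Adding $[\one_{A\setminus L}]$ to it, we get a profile of the kind considered in H. Given $x\in L$, add also the vote $(\{x\}\succ L\setminus\{x\})$ with weight $\varepsilon$. Then H determines the outcome completely. As $\varepsilon\to0$, condition C shows that $w+[\one_{A\setminus L}]$ has an outcome that gives $\ell/N$ to $x$ and $1/N$ to each option outside $L$. Averaging over $x\in L$, we find that $u$ is an outcome. Therefore
\[
\sigma(w)=-\sigma([\one_{A\setminus L}])=N\one_L-\ell\,\one .
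\]

So the linear map $\tau(w)=\sigma(w)-|w|\bigl(\tfrac N\ell\one_L-\one\bigr)$ vanishes on every profile in $V_L$ with zero margins. The sum of all votes with list $L$ has zero margins. By adding a large multiple of it, we see that $\tau$ vanishes on every element of $V_L$ with zero margins. Thus $\tau(w)=\tau'(M(w))$, where by Lemma~\ref{le:mg} the linear map $\tau'$ is defined on all antisymmetric matrices supported on $L\times L$. It commutes with the permutations of $L$.

The transposition of $x$ and $y$ changes the sign of $E^{xy}$. Hence $\tau'(E^{xy})=\gamma\,(\delta_x-\delta_y)$ for some number $\gamma$. By B this number depends only on $N$ and $\ell$. It follows that $\tau(v)=\gamma\,m^v\one$, and we put $\kappa_N(\ell)=N\gamma$.
\end{proof}

\begin{proposition}\label{pr:rat}
There is a real function $\kappa(t)$, defined for rational $t\in(0,1]$, with the following property. For every $A$, every profile $w$ and every rational $p\in\Delta^\circ$,
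\begin{equation}\label{eq:rat}
p\in\Phi(w)\iff\sum_v w_v\,s^v(p)=0,
\end{equation}
where
\[
s^v(p)=\frac{\one_{L_v}}{p(L_v)}-\one+\kappa\bigl(p(L_v)\bigr)\,m^vp .
\]
\end{proposition}

\begin{proof}
Choose $n\ge2$ such that all the numbers $np_x$ are integers. In every vote, replace each listed option $x$ by $np_x$ copies that are tied with each other. This gives a profile $\hat w$ on a set of $n$ options, with $np_x$ copies of each $x\in A$. Let $\hat u$ be the division into $n$ equal shares.

We claim that $p\in\Phi(w)$ if and only if $\hat u\in\Phi(\hat w)$. If $\hat u\in\Phi(\hat w)$, it suffices to contract the sets of copies one after another and to use G. If $p\in\Phi(w)$, then G gives an outcome for $\hat w$ that contracts to $p$. The permutations of the copies of each option leave $\hat w$ unchanged. By B and C, the average of that outcome over these permutations is again an outcome, and this average is $\hat u$.

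Lemmas \ref{le:sigma} and \ref{le:form} now give \eqref{eq:rat} with $\kappa_n(np(L_v))$ in place of $\kappa(p(L_v))$. It remains to show that
\[
\kappa_n(\ell)=\kappa_{nk}(\ell k)\qquad\text{for }2\le\ell\le n,\ k\ge1 .
\]
On $n$ options, take a vote $v$ that lists $\ell$ of them and puts $x$ alone in first place. By Lemma~\ref{le:cover}, $u\in\Phi(v+[z])$ for some $z\ge0$. Write the $x$-coordinate of the equation just obtained, once with $n$ and once with $nk$. The two versions differ only in the coefficient of $(m^vu)_x>0$. So these coefficients are equal.

We may therefore put $\kappa(\ell/n)=\kappa_n(\ell)$ for any representation with $\ell\ge2$. Lists with one element cause no difficulty, since for them $m^v=0$.
\end{proof}

\section{The constancy of the parameter}

We write $s^w(p)=\sum_v w_v s^v(p)$. As in \eqref{eq:zero}, we have $\ip{s^w(p)}p=0$. Plumping votes do not involve $\kappa$, so \eqref{eq:comp} remains valid for $s^{[z]}$.

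\begin{lemma}\label{le:pos}
$\kappa(1)>0$.
\end{lemma}

\begin{proof}
Suppose that $\kappa(1)\le0$. Let $A=\{a,b\}$ and $v=(a\succ b)$. For rational $t\in(0,1)$ put $\varepsilon=-\kappa(1)\,t\ge0$. Then \eqref{eq:rat} shows that $(t,1-t)\in\Phi(v+\varepsilon[\delta_a])$. As $t\to0$ we obtain $\delta_b\in\Phi(v)$, which contradicts H.
\end{proof}

By this lemma and Lemma~\ref{le:mg}, for every antisymmetric matrix $Q$ there is a profile $w^Q$ of complete votes with $\kappa(1)M(w^Q)=Q$. It satisfies $s^{w^Q}(r)=Qr$ for all rational $r\in\Delta^\circ$.

\begin{lemma}\label{le:J}
Let $p,q\in\Delta^\circ$ be rational, and let $v$ be a vote. Assume that $p_x\ne q_x$ for some $x\notin L_v$. Then
\[
J(v):=\ip{s^v(p)}q+\ip{s^v(q)}p\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
Suppose that $J(v)<0$. The quantity $J$ extends linearly to profiles, and
\[
J([\delta_x])=\frac{(p_x-q_x)^2}{p_xq_x}>0 .
\]
So there is a $\lambda>0$ such that $w=v+\lambda[\delta_x]$ has $J(w)=0$. Lemma~\ref{le:skew} then provides an antisymmetric $Q$ with $Qp=-s^w(p)$ and $Qq=-s^w(q)$. By \eqref{eq:rat}, both $p$ and $q$ are outcomes for $w'=w+w^Q$. By convexity, so is their midpoint.

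On the other hand, since $x\notin L_v$, we have for every rational $r\in\Delta^\circ$
\[
s^{w'}_x(r)=-1+\lambda\Bigl(\frac1{r_x}-1\Bigr)+(Qr)_x .
\]
This expression is strictly convex along the segment from $p$ to $q$, and it vanishes at both ends. So it is negative at the midpoint, which contradicts \eqref{eq:rat}.
\end{proof}

\begin{proposition}\label{pr:const}
The function $\kappa(t)$ is a positive constant.
\end{proposition}

\begin{proof}
Let $A=\{a,b,c\}$. Take different rationals $t,t'\in(0,1)$ and a small rational $\varepsilon>0$, and put
\[
p=(\varepsilon,\ t-\varepsilon,\ 1-t),\qquad q=(t'-\varepsilon,\ \varepsilon,\ 1-t').
\]
Lemma~\ref{le:J} applies to the votes $a\succ b$ and $b\succ a$, with $x=c$. It gives
\[
\frac{(t-t')^2}{tt'}\ \pm\ \bigl(\kappa(t)-\kappa(t')\bigr)\bigl((t-\varepsilon)(t'-\varepsilon)-\varepsilon^2\bigr)\ \ge\ 0 .
\]
Letting $\varepsilon\to0$, we obtain
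\[
|\kappa(t)-\kappa(t')|\ \le\ \frac{(t-t')^2}{(tt')^2}.
\]
Let $t<t'$, and apply this inequality to the $k$ equal parts of $[t,t']$. It follows that $|\kappa(t)-\kappa(t')|\le(t'-t)^2/(kt^4)$ for every $k$. So $\kappa$ has a constant value $\kappa_0$ on the rationals of $(0,1)$.

In order to compare $\kappa_0$ with $\kappa(1)$, consider $v=(a\succ b)$ and
\[
p^\varepsilon=\Bigl(\frac{1-\varepsilon}2,\ \frac{1-\varepsilon}2,\ \varepsilon\Bigr).
\]
As $\varepsilon\to0$, the vector $s^v(p^\varepsilon)$ tends to $(\kappa_0/2,\,-\kappa_0/2,\,-1)$. Fix $\lambda>|\kappa_0|/2$. For small rational $\varepsilon$, formula \eqref{eq:comp} gives $z^\varepsilon\ge0$ with $p^\varepsilon\in\Phi(v+[z^\varepsilon])$, and
\[
z^\varepsilon\ \to\ z=\Bigl(\frac\lambda2-\frac{\kappa_0}4,\ \frac\lambda2+\frac{\kappa_0}4,\ 0\Bigr).
\]
By C, the division $(\frac12,\frac12,0)$ is an outcome for $v+[z]$. In this profile nobody lists $c$. So, by D, the division $(\frac12,\frac12)$ is an outcome for the same votes on $\{a,b\}$, where $v$ is complete. There the $a$-coordinate of \eqref{eq:rat} reads $\kappa(1)/2+2z_a-\lambda=0$. This means that $\kappa(1)=\kappa_0$, and this number is positive by Lemma~\ref{le:pos}.
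\end{proof}

\section{From rational shares to arbitrary ones}

Let $\kappa$ be the constant just obtained. We now know that
\begin{equation}\label{eq:agree}
r\in\Phi(w)\iff r\in\Psi_\kappa(w)\qquad\text{for every rational }r\in\Delta^\circ .
\end{equation}

\begin{proposition}\label{pr:sub}
$\Psi_\kappa(w)\subseteq\Phi(w)$ for every profile $w$.
\end{proposition}

\begin{proof}
Let $p\in\Psi_\kappa(w)$, and choose rational $p^k\in\Delta^\circ$ that converge to $p$. Since $p(L_v)>0$ for every vote cast, $S(p^k,w)$ converges to $S(p,w)\le0$. So the numbers $\lambda_k=\max_xS_x(p^k,w)$, which are non-negative by \eqref{eq:zero}, tend to $0$. Formula \eqref{eq:comp} gives $z^k\ge0$ with $z^k(A)=\lambda_k$ and $S(p^k,w+[z^k])=0$. By \eqref{eq:agree} we have $p^k\in\Phi(w+[z^k])$, and C gives $p\in\Phi(w)$.
\end{proof}

\begin{proposition}\label{pr:sup}
$\Phi(w)\subseteq\Psi_\kappa(w)$ for every profile $w$.
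\end{proposition}

\begin{proof}
Suppose that $p\in\Phi(w)\setminus\Psi_\kappa(w)$. By Proposition~\ref{pr:minty} there is an $r\in\Delta^\circ$ with $\ip{S(r,w)}p<0$. By continuity we may take $r$ rational, and by \eqref{eq:zero} we have $r\ne p$. Put $q=r+\theta(r-p)$, where $\theta>0$ is so small that $q\in\Delta^\circ$ and $\ip{S(q,w)}p<0$. Thus $r$ lies strictly between $p$ and $q$.

We will enlarge $w$ so that $q$ becomes an outcome while $p$ remains one. Since $p\ne q$,
\[
\ip{S(q,[p])}p=\sum_x\frac{p_x^2}{q_x}-1=\sum_x\frac{(p_x-q_x)^2}{q_x}>0 .
\]
So there is a $\lambda>0$ for which the vector $\beta=S(q,w+\lambda[p])$ is orthogonal to $p$. It is also orthogonal to $q$, by \eqref{eq:zero}. Lemma~\ref{le:skew} gives an antisymmetric $Q$ with $Qp=0$ and $Qq=-\beta$. Put
\[
w'=w+\lambda[p]+w^Q .
\]
We have $S(q,w')=0$, so $q\in\Psi_\kappa(w')\subseteq\Phi(w')$. On the other hand, $p$ is an outcome of $\Phi$ for each of the three summands. For the first one this is the hypothesis, and for the second one it follows from H. For the third one it follows from $S(p,w^Q)=Qp=0$ and Proposition~\ref{pr:sub}. So F gives $p\in\Phi(w')$.

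By convexity $r\in\Phi(w')$, and by \eqref{eq:agree} $r\in\Psi_\kappa(w')$. Now $w'$ casts the plumping vote for every $x$ with $p_x>0$. Theorem~\ref{th:game}(c), applied to the outcomes $r$ and $q$, gives $r_x=q_x$ for these options, that is, $r_x=p_x$. Since these shares add up to $1$, we get $r=p$, a contradiction.
\end{proof}

Propositions \ref{pr:suff}, \ref{pr:sub} and \ref{pr:sup} prove the first statement of Theorem~\ref{th:main}.

\section{The Condorcet principle and the share of minorities}

The next proposition completes the proof of Theorem~\ref{th:main}.

\begin{proposition}\label{pr:cond}
The method $\Psi_\kappa$ satisfies \textup I if and only if $\kappa=1$. Moreover, if $x$ is listed in every vote cast and beats every other option, then $\Psi_1(w)=\{\delta_x\}$.
\end{proposition}

\begin{proof}
For $\delta_x$ to be an outcome, every vote cast must list $x$. Assume that this is the case, and let $n_y$ be the weight of the votes that do not list $y$. Then $S_x(\delta_x,w)=0$, and
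\[
S_y(\delta_x,w)=\kappa M_{yx}-n_y\qquad\text{for }y\ne x .
\]
On the other hand, $y$ beats $x$ exactly when $M_{yx}-n_y>0$. So I holds for $\kappa=1$.

For the converse, consider the profile $[\delta_x]+\lambda\,(y\succ x)$ on two options. Here $\delta_x$ is an outcome exactly when $\kappa\lambda\le1$, whereas I requires this to happen exactly when $\lambda\le1$. So $\kappa=1$.

Under the last hypothesis we have $S_y(\delta_x,w)<0$ for all $y\ne x$. By \eqref{eq:mono}, every outcome $q$ satisfies $\ip{S(\delta_x,w)}q=0$. Hence $q=\delta_x$.
\end{proof}

\begin{lemma}\label{le:dom}
Let $0<\kappa\le1$ and $p(L_v)>0$. Then $f^v(p)\ge0$. If $h$ is at least as good as $p$ for $v$, then $\ip{f^v(p)}h\ge1$. If $h$ is better, this inequality is strict.
\end{lemma}

\begin{proof}
Let $T_1\subset\dots\subset T_k$ be the initial segments of $v$, and put $T_0=\emptyset$ and $t=p(L_v)$. On the $j$-th class of $v$ the support equals $1/t+\kappa\,(t-p(T_j)-p(T_{j-1}))$. Therefore $f^v(p)=\sum_{j=1}^k d_j\one_{T_j}$, where
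\[
d_j=\kappa\,\bigl(p(T_{j+1})-p(T_{j-1})\bigr)\quad\text{for }j<k,
\qquad
d_k=\frac1t-\kappa\,p(T_{k-1}).
\]
All of these coefficients are non-negative. Together with \eqref{eq:zero}, this gives the first two claims.

Suppose now that $h(T_i)>p(T_i)$, and let $j$ be the largest index with $p(T_j)=p(T_i)$. Then $h(T_j)>p(T_j)$, so it suffices to see that $d_j>0$. If $j<k$, this holds because $p(T_{j+1})>p(T_j)$. If $j=k$, it holds because $t<h(T_k)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:core}]
Part~(a). If such an $h$ existed, Lemma~\ref{le:dom} and the inequality $S(p,w)\le0$ would give
\[
\alpha|w|=|w'|\ <\ \sum_v w'_v\ip{f^v(p)}h\ \le\ \sum_v w_v\ip{f^v(p)}h\ \le\ |w|\,h(A)=\alpha|w|,
\]
where the sums run over the votes cast.

Part~(b). We may assume that $\alpha>0$, in which case $p(X)>0$. Suppose that $p(X)<\alpha$. Let $h$ equal $\alpha p/p(X)$ on $X$ and vanish elsewhere. Then $h$ is better than $p$ for every vote cast whose list lies in $X$, which contradicts (a).

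Part~(c). Let $q\in\Psi_\kappa(w+\lambda v)$ with $\lambda>0$. Since $\ip{S(p,w)}q\le0$, formula \eqref{eq:mono} gives $\ip{S(q,w)}p\ge0$. But $\ip{S(q,w+\lambda v)}p\le0$. Hence $\ip{f^v(q)}p\le1$, and by Lemma~\ref{le:dom} the division $p$ is not better than $q$ for $v$.

Finally, let $\kappa>1$, and consider the profile $[\delta_b]+\lambda\,(a\succ b)$ on two options, with $\lambda>1/(\kappa-1)$ and $\kappa\lambda>1$. One checks from \eqref{eq:psi} that its outcome gives $b$ the share $1/(\kappa\lambda)$. This is less than the fraction $1/(1+\lambda)$ of the weight that plumps for $b$. So both (a) and (b) fail.
\end{proof}

\end{document}
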